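# How much can reweighting help pivoted QR? Tight bounds for the coordinate selection in SuperPCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** SuperPCA estimates principal components from a few coordinates of each data vector. It selects them from an orthonormal basis $U\in\mathbb R^{p\times r}$ of a candidate subspace by $m$ rounds of QR with column pivoting (QRCP), reweighting $U$ between rounds. The number of measurements then needed is governed by $\kappa$, the reciprocal of the smallest singular value of the selected rows. We show that, up to absolute constants, the worst case of $\log\kappa$ over subspaces of coherence at most $\mu$ is $\log p+m^{-1}(r\log\mu)^{1/(m+1)}$. In particular, no fixed amount of oversampling gives SuperPCA a polynomial measurement cost, even if the candidate subspace is exact and the spectral gap is constant. We also determine how far the selection can be improved by changing the weights. Among all deterministic reweightings computed from the rows already selected, the best worst case is $\log p+r^{1/(2m)}\sqrt{(\log p)/m}$, and a regularized version of the SuperPCA weights attains it. For $p$ polynomial in $r$, the number of rounds needed for a polynomial guarantee is $(1+o(1))\log r/(2\log\log r)$.

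## 1. Introduction

In the spiked covariance model [12], the data are independent centered Gaussian vectors in $\mathbb R^p$ with covariance

$$K_{\rm pop}=\sum_{j=1}^r\beta_ju_ju_j^T+\sigma^2I_p, \tag{1.1}$$

where the signals $u_j$ are orthonormal and $\beta_1\ge\dots\ge\beta_r>0$. Haas, Meier, Nakatsukasa and Park [11] proposed SuperPCA for estimating the leading signals when each measured entry has a cost. The algorithm starts from a matrix $U\in\mathbb R^{p\times r}$ with orthonormal columns whose span approximately contains the signals. It selects a small set $\mathcal I$ of coordinates, measures new data only on $\mathcal I$, and fits these data by least squares with the matrix $U(\mathcal I,:)$. Its authors observe an error of order $N^{-1/2}$ after $N$ new vectors. They suggest that the constant depends on a spectral gap, and leave the complexity of the method open.

The constant also depends on $\sigma_{\min}(U(\mathcal I,:))$, whichever estimator is used (Proposition 4.2). We therefore study how $\mathcal I$ is selected.

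By *QRCP on the rows of $Y$* we mean column-pivoted QR [3] of $Y^T$ in exact arithmetic. Each step selects a row whose distance from the span of the rows already selected, called its *residual*, is largest. The largest residual at step $c$ is the *pivot* $d_c$. The process stops when all residuals vanish.

Starting from $\mathcal I_0=\emptyset$, round $t=1,\dots,m$ of the selection has two steps:

1. Choose a weight matrix $W_t\in\mathbb R^{r\times r}$.
2. Run QRCP on the rows of $U(\mathcal I_{t-1}^C,:)W_t$, and add the selected indices to $\mathcal I_{t-1}$ to form $\mathcal I_t$.

At most $mr$ coordinates are selected. We write

$$G_t=U(\mathcal I_t,:)^TU(\mathcal I_t,:),\qquad \kappa_m(U)=\lambda_{\min}(G_m)^{-1/2}.$$

A *reweighting rule* is any deterministic choice of $W_t$ as a function of $p,r,m$ and the rows selected in earlier rounds. SuperPCA [11, Sec. 4.3.1] multiplies by $V\Sigma^{-1}$, where $V$ and $\Sigma$ come from the SVD of the rows selected so far. Since QRCP is unaffected by orthogonal factors on the right, this is the rule

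$$W_1=I,\qquad W_t=G_{t-1}^{-1/2}\quad(t\ge2). \tag{1.2}$$

### 1.1 Motivating examples

The first example shows that a power of $p$ is unavoidable. Let $m\le r$ and $p\ge100mr$. Give the columns of $U$ disjoint supports, and make each column constant on its support. Columns $2,\dots,r$ receive $\lceil p/(2r)\rceil$ rows each, and column 1 receives the remaining rows, of which there are at least $p/3$. All squared row norms are at most $2r/p$. The rows selected within one round are linearly independent, so each round takes at most one row from the support of column 1. Hence every rule has

$$\kappa_m(U)\ge\sqrt{p/(3m)}\ge p^{1/4}. \tag{1.3}$$

The second example, described here informally, explains our exponents. A Kahan-type matrix of order $k$ whose pivots fall by a total factor $e^h$ has a singular value of size roughly $e^{-\sqrt{kh}}$. Orthonormality allows $h\approx\log p$. A direct sum of blocks of order $\ell^2/\log p$ therefore leaves one direction per block at level $e^{-\ell}$ after the first round.

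We can place new Kahan blocks inside the span of these poorly captured directions. If their singular values are graded, the weights $\Sigma^{-1}$ themselves make the pivots fall, with $h\approx\ell$. Blocks of order $\ell$ then suffice, so a direction survives two rounds once $r\approx\ell^3/\log p$. If the weights supply no decay, the same construction needs $r\approx(\ell^2/\log p)^2$. This suggests that capping the weights improves the worst case.

### 1.2 Contributions

We prove

- matching upper and lower bounds on $\log\kappa_m$ for the SuperPCA rule, uniformly in the number of rounds and the coherence (Theorem 3.1);
- a lower bound for every reweighting rule (Theorem 3.2), and a sharp threshold for the number of rounds needed for a polynomial guarantee (Corollary 3.3);
- that a regularized rule attains this lower bound (Theorem 4.1); and
- that these bounds determine, up to a constant factor, the logarithm of the worst-case number of subsampled vectors needed to estimate $u_1$ (Proposition 4.2).

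### 1.3 Notation

Throughout, $U\in\mathbb R^{p\times r}$ has orthonormal columns and $p\ge2$. Its coherence is $\mu(U)=(p/r)\max_i\|U(i,:)\|_2^2\in[1,p/r]$. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only; in particular, these constants do not depend on $m$. All bounds hold however QRCP breaks ties.

## 2. Review of related work

### 2.1 One round of QRCP

Kahan's example [13] shows that QRCP can fail exponentially on general matrices. For orthonormal $U$, the standard guarantee is $\kappa_1(U)\lesssim2^r\sqrt p$ [8, 10]. Whether a polynomial bound holds was asked in [1, Problem 4.3]. Chen, Liu, He and Dong [5, Thm. 2] showed that it does not, even for coherence arbitrarily close to 1. They prescribe a Kahan-type block and restore orthonormality by adding rows too short to be selected. We use this device too, and for $m=1$ our example is a banded variant of theirs. One round serves here only as the base of an induction.

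### 2.2 Oversampling and selection with guarantees

Park and Nakatsukasa [15] oversample by running QRCP after projecting onto trailing right singular vectors of the selected rows. This is a reweighting in the above sense, and it is the origin of (1.2). GappyPOD+E [16] adds one row at a time. To our knowledge, for $m\ge2$ rounds there was no superpolynomial lower bound, and no upper bound better than the one inherited from the first round.

Other algorithms do have polynomial guarantees. They include strong rank-revealing QR [10], the methods analyzed by Osinsky [14] and Damle [6], and those of Avron and Boutsidis [2]. These exchange or remove rows, or revise their criterion after every row. Our lower bounds concern what can be achieved with a given number of calls to standard QRCP, and do not apply to them.

### 2.3 Determinant inequalities

Bounding products of pivots through determinants goes back to Wilkinson's analysis of complete pivoting [17]. It also underlies convergence rates for greedy algorithms [7, 9]. Lemma 6.1 below bounds a different determinant, the volume of the interpolation coefficients of several unselected rows. It combines a diagonal scaling with the trace estimate behind Carleman's resolvent inequality [4]. Because it treats many rows at once, it limits how many directions a round can miss, and so it can be iterated.

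## 3. Main theoretical results: conditioning after $m$ rounds

The theorems of this section and the next are proved in Section 6.

### 3.1 The SuperPCA rule

**Theorem 3.1.** *Consider the rule (1.2).*

*(a) There is an absolute constant $C$ such that, for every $U$ and every $m\ge1$,*

$$\log\kappa_m(U)\le\tfrac12\log p+2m+\frac Cm\big(r\log(e\mu(U))\big)^{1/(m+1)}.$$

*(b) If $1\le m\le r$, $p\ge100mr$ and $2\le\mu\le p/r$, then*

$$\sup_{\mu(U)\le\mu}\log\kappa_m(U)\ \asymp\ \log p+\frac1m\,(r\log\mu)^{1/(m+1)}. \tag{3.1}$$

Successive rounds thus lower the exponent of $r$ from $1/2$ to $1/3$, $1/4$, and so on. Coherence has little effect: for fixed $m$, the worst case is superpolynomial in $r$ already at $\mu=2$.

### 3.2 Arbitrary reweighting rules

In the next theorem the weights may be singular, and they need not be related to the SVD of the selected rows.

**Theorem 3.2.** *Let $1\le m\le r$ and $p\ge100r^2$. For every reweighting rule there is a matrix $U$ such that*

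$$\log\kappa_m(U)\ \gtrsim\ \log p+r^{1/(2m)}\sqrt{\frac{\log p}{m}}. \tag{3.2}$$

Although (3.1) and (3.2) differ for fixed $m\ge2$, they become $O(\log p)$ at asymptotically the same number of rounds.

**Corollary 3.3.** *Fix $\varepsilon\in(0,1)$, let $r\to\infty$ with $100r^2\le p\le r^{O(1)}$, and put*

$$m_*=\frac{\log r}{2\log\log r}.$$

*If $m\le(1-\varepsilon)m_*$, every reweighting rule has a worst-case $\kappa_m$ that grows faster than every power of $p$. If $m\ge(1+\varepsilon)m_*$, the rule (1.2) has $\kappa_m(U)\le p^{1/2+o(1)}$ uniformly in $U$.*

*Proof.* In the first case the right side of (3.2) is at least $(\log r)^{1/(1-\varepsilon)}$ for large $r$. In the second case, further rounds cannot increase $\kappa_m$, so we may take $m=\lceil(1+\varepsilon)m_*\rceil$. Then $m=o(\log r)$, and the last term in Theorem 3.1(a) is $O\big((\log r)^{2/(1+\varepsilon)-1}\log\log r\big)=o(\log r)$. ∎

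By (1.3), the exponent $1/2$ cannot be lowered with $p^{o(1)}$ rounds.

## 4. Regularized reweighting and the measurement cost of SuperPCA

### 4.1 An optimal rule

Consider the rule

$$W_1=I,\qquad W_t=(G_{t-1}+\tau^2I)^{-1/2}\quad(t\ge2). \tag{4.1}$$

It replaces $\Sigma^{-1}$ by $(\Sigma^2+\tau^2I)^{-1/2}$ and has the same cost as (1.2). All directions with singular value well below $\tau$ now receive nearly equal weights. This regularization acts on the selection of coordinates, and is separate from the Tikhonov term in the least-squares step of SuperPCA.

**Theorem 4.1.** *Let $m\ge1$, and put*

$$\Delta=2m+4\log p+12,\qquad g=\max\Big\{2\Delta,\ 54\,r^{1/(2m)}\sqrt{\Delta/m}\Big\}.$$

*With $\tau=e^{-g}$, the rule (4.1) satisfies $\log\kappa_m(U)\le g$ for every $U$.*

For $m\le\lceil\log p\rceil$, the number $g$ is at most a constant times the right side of (3.2). For larger $m$, the value of $\tau$ prescribed for $\lceil\log p\rceil$ rounds already gives $\log\kappa_m\lesssim\log p$. Therefore, for $m\le r$ and $p\ge100r^2$,

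$$\inf_{\text{rules}}\ \sup_U\ \log\kappa_m(U)\ \asymp\ \log p+r^{1/(2m)}\sqrt{\frac{\log p}{m}}. \tag{4.2}$$

### 4.2 The number of measurements

Suppose the candidate subspace is exact. That is, the signals in (1.1) are the columns of $UQ$, where $U$ is known and $Q$ is an unknown orthogonal matrix. We observe $n\ge0$ complete vectors and $N\ge1$ further vectors restricted to a fixed set $\mathcal I$. Define

$$\mathcal R=\inf_{\tilde u}\ \sup_Q\ \mathbb E\sin^2\theta(u_1,\tilde u),$$

where the estimator $\tilde u$ may use $U$, $\sigma$ and the signal strengths.

**Proposition 4.2.** *Let $r\ge2$, $\delta=\beta_1-\beta_2>0$, and suppose $U(\mathcal I,:)$ has rank $r$. With $\kappa=1/\sigma_{\min}(U(\mathcal I,:))$,*

$$\frac1{16}\min\Big\{1,\ \frac{\sigma^4}{\delta^2(n+N/\kappa^2)}\Big\}\ \le\ \mathcal R\ \le\ \frac{8r^2(\beta_1+\sigma^2\kappa^2)^2}{N\delta^2}.$$

For example, take $\sigma=1$, $\beta_1=2$, $\beta_2=\dots=\beta_r=1$ and $n=0$. The least $N$ with $\mathcal R\le1/32$ satisfies $\kappa^2\lesssim N\lesssim r^2\kappa^4$. Its logarithm in the worst case is therefore given by (3.1) for the SuperPCA rule and by (4.2) for the best rule.

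In particular, let $p=100r^2$ and select $2r$ coordinates, the oversampling used in the first experiments of [11]. There are exact candidate subspaces on which any estimator based on SuperPCA's coordinates needs $\exp(\Omega((r\log r)^{1/3}))$ vectors. The rule (4.1) reduces the worst case to $\exp(\Theta(r^{1/4}\sqrt{\log r}))$, and no two-round rule improves on this order. By comparison, $O(r^2)$ complete vectors always suffice, as the upper bound with $\kappa=1$ shows.

## 5. Conclusion

We have determined, up to absolute constants in the exponent, the worst-case conditioning of the coordinates selected by SuperPCA, and the best that any deterministic reweighting can achieve. The inverse singular value weights need asymptotically the optimal number of rounds for a polynomial guarantee. For each fixed $m\ge2$, however, regularization lowers the exponent of $r$ from $1/(m+1)$ to the optimal $1/(2m)$.

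These are worst-case results in exact arithmetic, and we have not optimized the constants. They do not contradict the good performance reported in [11] for small $r$, and the value of $\tau$ in Theorem 4.1 is not meant as a practical choice. We leave open the behavior of randomized rules and of candidate subspaces perturbed by sampling noise.

## 6. Proofs of Theorems 3.1, 3.2 and 4.1 and Proposition 4.2

We use two elementary properties of QRCP. The pivots are nonincreasing, and the product of the first $j$ squared pivots equals the Gram determinant of the first $j$ selected rows.

### 6.1 A determinant bound for QRCP

**Lemma 6.1.** *Run $k$ steps of QRCP, with selected rows $y_1,\dots,y_k$ and pivots $d_1\ge\dots\ge d_k>0$. Let $y_{k+1},\dots,y_{k+j}$ be other rows of the matrix. Let row $i$ of $F\in\mathbb R^{j\times k}$ contain the coefficients, in the basis $y_1,\dots,y_k$, of the orthogonal projection of $y_{k+i}$ onto their span.*

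*Choose $\bar d_1\ge\dots\ge\bar d_k$ with $\bar d_c\ge d_c$. Put $\eta_c=1-\bar d_{c+1}^2/\bar d_c^2$ for $c<k$ and $\eta_k=1$. Then, for any positive $S_1,\dots,S_k$ with $S_{c-1}\le S_c+1$,*

$$\log\det(I+FF^T)\le\sum_{c=1}^k\Big(\frac j{S_c}+\eta_cS_c+2\log\frac{\bar d_c}{d_c}\Big). \tag{6.1}$$

*Proof.* Let $q_1,\dots,q_k$ be the Gram–Schmidt basis of $y_1,\dots,y_k$, and define $R\in\mathbb R^{(k+j)\times k}$ by $R_{bc}=\langle y_b,q_c\rangle$. The first $k$ rows form a lower triangular matrix $R_1$ with diagonal $d_c$, and the other rows form $FR_1$. Thus

$$\det(R^TR)=\det(I+FF^T)\prod_cd_c^2.$$

The pivoting rule gives $\sum_{c\ge a}R_{bc}^2\le\bar d_a^2$ for all $a,b$.

We assign a weight $v_b$ to each row. Put $v_b=1$ for $b>k$, write $T_c=\sum_{b>c}v_b$, and define $v_c=T_c/S_c$ for $c=k,\dots,1$. Then $T_k=j$ and $T_{c-1}=T_c(1+1/S_c)$, so

$$\log(T_0/j)\le\sum_c\frac1{S_c},\qquad \frac{v_{c-1}}{v_c}=\frac{S_c+1}{S_{c-1}}\ge1\quad(2\le c\le k).$$

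Hence $\alpha_c=1/(v_c\bar d_c^2)$ is nondecreasing. Consider

$$Z=\operatorname{diag}(\alpha)^{1/2}R^T\operatorname{diag}(v)\,R\operatorname{diag}(\alpha)^{1/2}.$$

Each term in the Cauchy–Binet expansion of $\det(R^T\operatorname{diag}(v)R)$ omits $j$ weights. By the arithmetic–geometric mean inequality, their product is at most $(T_0/j)^j$. Therefore

$$\det Z\ge(j/T_0)^j\det(I+FF^T)\prod_c(d_c/\bar d_c)^2. \tag{6.2}$$

To bound the trace, put $b'=\min(b,k)$ and $\alpha_0=0$. Summation by parts gives

$$\sum_{c\le b'}\alpha_cR_{bc}^2\le\sum_{a\le b'}(\alpha_a-\alpha_{a-1})\bar d_a^2=\frac1{v_{b'}}+\sum_{c<b'}\frac{\eta_c}{v_c}.$$

Multiply by $v_b$ and sum over $b$, using $\eta_k=1$ for the rows $b>k$. This yields

$$\operatorname{tr}Z\le k+\sum_c\eta_c\frac{T_c}{v_c}=k+\sum_c\eta_cS_c.$$

Now (6.1) follows from (6.2) and $\log\det Z\le\operatorname{tr}Z-k$. ∎

In both applications of the lemma we use $\eta_c\le2\log(\bar d_c/\bar d_{c+1})$ for $c<k$.

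### 6.2 Proofs of the upper bounds

We treat (1.2) and (4.1) together by allowing $\tau\ge0$, and write $H_t=G_t+\tau^2I$. Let $d_a^{(t)}$ be the $a$th pivot of round $t$, with $d_a^{(t)}=0$ if that round stops earlier. For the analysis we also run round $m+1$.

**Lemma 6.2.** *Let $\mu=\mu(U)$ and $L=3+\log\mu$. Then $\log d_j^{(2)}\le\sqrt{4rL/j}$ for all $j$.*

*Proof.* Before step $c$ of round 1, the residual matrix has squared Frobenius norm $r-c+1$. The $r$ pivots of that round therefore satisfy

$$\frac{r-c+1}p\le d_c^2\le\frac{\mu r}p.$$

We may assume $d_j^{(2)}>0$, so $j\le r$. Let $J$ contain the first $j$ indices selected in round 2, and write $U(J,:)=F\,U(\mathcal I_1,:)$. Then

$$(d_j^{(2)})^{2j}\le\det\big(U(J,:)H_1^{-1}U(J,:)^T\big)\le\det(FF^T).$$

Apply Lemma 6.1 to round 1 with $k=r$ and

$$\bar d_c^2=\max(d_c^2,\,j/p),\qquad x_c=\max(r-c,\,j),\qquad S_c=\sqrt{jx_c/L}.$$

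We have $0\le S_{c-1}-S_c\le1$ and $\sum_{c=1}^rx_c^{-1/2}\le2\sqrt r$. The first and third sums in (6.1) satisfy

$$\sum_c\frac j{S_c}\le2\sqrt{jrL},\qquad 2\sum_c\log\frac{\bar d_c}{d_c}\le\sum_{i=1}^j\log\frac ji\le j\le\sqrt{jrL}.$$

For the second sum, note that $\sum_{c\le a}\eta_c\le\log(\mu r/x_a)$ for $a<r$. Since $S_c$ is nonincreasing and $\log(x_{c-1}/x_c)\le1/x_c$, summation by parts gives

$$\sum_c\eta_cS_c\le S_r+S_1\log\mu+\sum_{c<r}S_c\log\frac{x_{c-1}}{x_c}\le\sqrt{jr/L}\,(3+\log\mu)=\sqrt{jrL}.$$

Thus $2j\log d_j^{(2)}\le4\sqrt{jrL}$. ∎

The next lemma shows that one round improves the exponent in such a bound from $1/t$ to $1/(t+1)$. The parameter $\epsilon$ will be zero for the SuperPCA rule.

**Lemma 6.3.** *Let $b\ge t\ge2$, $M>0$ and $\epsilon\ge0$. Suppose that $\log d_1^{(t)}\le1/\epsilon$, which is no condition if $\epsilon=0$, and that*

$$\log d_a^{(t)}\le b+\frac1{\epsilon+(a/M)^{1/t}}\quad\text{for all }a.$$

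*Then, with $M'=351M/t$,*

$$\log d_j^{(t+1)}\le b+2+\frac1{\epsilon+(j/M')^{1/(t+1)}}\quad\text{for all }j.$$

*Proof.* Let $Y$ be the weighted matrix of round $t$, let $P$ consist of its selected rows, and write $d_a=d_a^{(t)}$. Assume $d_j^{(t+1)}>0$. Let $J$ contain the first $j$ indices selected in round $t+1$, and put $Z=Y(J,:)(I+P^TP)^{-1/2}$. Since $H_t=H_{t-1}^{1/2}(I+P^TP)H_{t-1}^{1/2}$, we have $ZZ^T=U(J,:)H_t^{-1}U(J,:)^T$. Hence

$$\log d_j^{(t+1)}\le\frac1j\sum_{i=1}^j\log\sigma_i(Z). \tag{6.3}$$

We bound each singular value by cutting round $t$ at a step that depends on $i$. Define

$$x_i=\Big(\frac{ti}{104M}\Big)^{1/(t+1)},\qquad h_i=\frac1{\epsilon+x_i}.$$

We claim that

$$\sigma_i(Z)\le(1+\sqrt e)\sqrt{2j/i}\;e^{b+h_i}. \tag{6.4}$$

Fix $i$. Write $x=x_i$, $h=h_i$, $l=\lceil i/2\rceil$ and $K=Mx^t=ti/(104x)$. Let $k$ be the number of pivots with $\log d_a>b+h$. The hypothesis gives $k\le K$.

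Let $P_k$ consist of the first $k$ rows of $P$, and decompose $Y(J,:)=FP_k+E$ by orthogonal projection. The rows of $E$ have norm at most $d_{k+1}\le e^{b+h}$. Both $P_k(I+P^TP)^{-1/2}$ and $(I+P^TP)^{-1/2}$ are contractions. Since $2l-1\le i$, Weyl's inequality gives

$$\sigma_i(Z)\le\sigma_l(F)+\sigma_l(E),\qquad \sigma_l(E)\le\frac{\|E\|_F}{\sqrt l}\le\sqrt{j/l}\;e^{b+h}.$$

If $k=0$, the term with $F$ is absent and (6.4) follows. Assume $k\ge1$. Then $\epsilon(b+h)\le1=(\epsilon+x)h$, so $\epsilon b\le xh$. Using $t\le b$, we obtain

$$\frac tx=th+\frac{t\epsilon h}x\le bh+h^2. \tag{6.5}$$

The function $f(y)=y/(\epsilon y+x)$ is increasing and concave, with $f(1)=h$ and $f'(1)=xh^2$. Put $\xi=2xh^2/t$. For $a\le k$,

$$\log\frac{d_a}{d_k}\le f\big((K/a)^{1/t}\big)-h\le xh^2\big((K/a)^{1/t}-1\big)\le\xi\sqrt{K/a},$$

where the last step uses the concavity of $z\mapsto z^{2/t}$.

Apply Lemma 6.1 to any $l$ rows of $F$, with $\bar d_c=d_c$ and $S_c=\lambda c^{3/4}$ for some $\lambda>0$. We have $\sum_{c\ge a}\eta_c\le1+2\xi\sqrt{K/a}$, so summation by parts gives

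$$\sum_c\eta_cS_c\le\int_0^K\big(1+2\xi\sqrt{K/z}\big)\tfrac34\lambda z^{-1/4}\,dz=\lambda K^{3/4}(1+6\xi).$$

Also $\sum_cl/S_c\le4lK^{1/4}/\lambda$. Optimizing over $\lambda$ shows that every principal $l\times l$ minor of $FF^T$ is at most $\exp\big(4\sqrt{lK(1+6\xi)}\big)$. There are at most $(ej/l)^l$ such minors, and their sum is at least $\sigma_l(F)^{2l}$. Hence

$$\sigma_l(F)\le\sqrt{ej/l}\;\exp\sqrt{4K(1+6\xi)/l}.$$

By (6.5),

$$\frac{4K(1+6\xi)}l\le\frac{8K(1+6\xi)}i=\frac{t/x+12h^2}{13}\le(b+h)^2.$$

This proves (6.4).

It remains to average the logarithm of (6.4) over $i$. Since $j!\ge(j/e)^j$, the prefactors contribute at most $\log\big((1+\sqrt e)\sqrt{2e}\big)<2$. Next, $h_i=y_i/(\epsilon y_i+x_j)$ with $y_i=(j/i)^{1/(t+1)}$, and the mean of the $y_i$ is at most $(t+1)/t$. Jensen's inequality gives

$$\frac1j\sum_ih_i\le\frac1{\epsilon+x_jt/(t+1)}.$$

Finally, $104(1+1/t)^{t+1}\le351$ for $t\ge2$, so $x_jt/(t+1)\ge(j/M')^{1/(t+1)}$. Substitution in (6.3) completes the proof. ∎

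Suppose the second hypothesis of Lemma 6.3 holds for $t=b=2$ and $M=M_2$, and the first holds in every round $t\ge2$. Induction with $b=2(t-1)$ then gives

$$\log d_1^{(m+1)}\le2m+\frac1{\epsilon+M_{m+1}^{-1/(m+1)}},\qquad M_{m+1}=\frac{351^{m-1}M_2}{m!}. \tag{6.6}$$

To return to the selected rows, let $Y=U(\mathcal I_m^C,:)H_m^{-1/2}$. The identity $U^TU=I$ gives $H_m^{-1}=H_m^{-1/2}G_mH_m^{-1/2}+Y^TY$. The matrix $Y$ has at most $p-1$ rows, each of norm at most $d_1^{(m+1)}$. Therefore

$$\frac1{\lambda_{\min}(G_m)+\tau^2}\le p\,\max\{1,d_1^{(m+1)}\}^2. \tag{6.7}$$

*Proof of Theorem 3.1(a) and the upper bound in (3.1).* Take $\tau=\epsilon=0$. By Lemma 6.2 we may take $M_2=4rL$. Equations (6.6) and (6.7) give

$$\log\kappa_m(U)\le\tfrac12\log p+2m+\Big(\frac{351^{m-1}\,4rL}{m!}\Big)^{1/(m+1)}.$$

Part (a) follows from $(m!)^{1/(m+1)}\gtrsim m$. For $m\le\lceil\log p\rceil$ it implies the upper bound in (3.1). At $m=\lceil\log p\rceil$ it gives $\log\kappa_m\lesssim\log p$, because $r\log(e\mu)\le p$. Further rounds cannot increase $\kappa_m$. ∎

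*Proof of Theorem 4.1.* The rows of $U$ have norm at most 1, so all pivots are at most $1/\tau=e^g$. Put

$$\vartheta=\Delta/g\le\tfrac12,\qquad \epsilon=(1-\vartheta)/g,\qquad M_2=r\Delta/\vartheta^2.$$

Then $g\le1/\epsilon$. Since $4L\le\Delta$, Lemma 6.2 gives

$$\log d_a^{(2)}\le\min\Big\{g,\sqrt{r\Delta/a}\Big\}\le\frac1{(1-\vartheta)/g+\vartheta\sqrt{a/(r\Delta)}}=\frac1{\epsilon+\sqrt{a/M_2}}.$$

Thus (6.6) applies. Using $m!\ge(m/e)^m$ and $1053e<54^2$, we find

$$M_{m+1}\Big(\frac{3\vartheta}g\Big)^{m+1}=\frac3{351}\cdot\frac r{m!}\Big(\frac{1053\Delta}{g^2}\Big)^m\le r\Big(\frac{1053e\Delta}{mg^2}\Big)^m\le1.$$

Consequently,

$$\log d_1^{(m+1)}\le2m+\frac g{1+2\vartheta}\le2m+g(1-\vartheta)=g-4\log p-12.$$

The last quantity is positive, so the right side of (6.7) is at most $e^{2g}/2$. Hence $\lambda_{\min}(G_m)\ge\tau^2$. ∎

### 6.3 Proof of the lower bound in Theorem 3.1

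Both lower bounds use a banded Kahan matrix. For integers $w\ge4$ and $\ell\ge1$, let $L_w(\gamma)$ be the unit lower triangular matrix of order $\ell w$ with entries $-\gamma$ on its first $w$ subdiagonals and zeros below them.

**Lemma 6.4.** *Let $0\le\gamma\le2/w$.*

*(a) We have $\|L_w(\gamma)\|_2\le3$, and every row has squared norm at most $1+4/w$.*

*(b) If $D=\operatorname{diag}(d_c)$ satisfies $0<d_{c+1}\le2^{-4/w^2}d_c$, then $R=L_w(\gamma)D$ satisfies $\sum_{c\ge a}R_{bc}^2<d_a^2$ for all $b>a$.*

*(c) There is $\gamma_w\in(0,2/w]$ such that $\sigma_{\min}(L_w(\gamma_w))\le2^{1-\ell}$.*

*Proof.* For (a), the norm is at most $1+w\gamma$, and the squared row norms are at most $1+w\gamma^2$.

For (b), the inequality $2^{-8/w^2}<1-4/w^2$ gives $\gamma^2d_c^2<d_c^2-d_{c+1}^2$. Sum over $a\le c<b$ and add $d_b^2$.

For (c), let $1/\gamma_w=\sum_{i=1}^w(1+1/w)^{-i}\ge w/2$ and $z_a=(1+1/w)^a$. Entry $a$ of $L_w(\gamma_w)z$ vanishes for $a>w$ and lies in $[0,z_a]$ for $a\le w$. The last $w$ entries of $z$ are the first $w$ entries multiplied by $(1+1/w)^{(\ell-1)w}\ge2^{\ell-1}$. ∎

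In each construction we define matrices $A_1,\dots,A_m$, with at most $r$ rows each, and arrange that round $t$ selects exactly the rows of $A_t$. If $G_m=\sum_tA_t^TA_t\preceq I$, they can be completed to an orthonormal matrix as follows. Put

$$q=\lfloor p/r\rfloor-m\ge0.98\,p/r,\qquad \nu=q^{-1/2}.$$

Form $U$ by stacking $A_1,\dots,A_m$, then $q$ copies of $\nu(I-G_m)^{1/2}$, and then zero rows until there are $p$ rows. We have $U^TU=I$, and all these *padding rows* have norm at most $\nu$.

**Parameters.** Put

$$h=\tfrac18\log_2\mu,\qquad \ell=\Big\lfloor\frac{(rh)^{1/(m+1)}}{16m}\Big\rfloor.$$

If $\ell<2\log_2p$, the right side of (3.1) is $O(\log p)$, and the example in (1.3), which has coherence at most 2, proves the claim. We therefore assume $\ell\ge2\log_2p$, which implies $\ell\ge4h$. It suffices to construct $U$ with $\mu(U)\le\mu$ and $\kappa_m(U)\ge2^{\ell/4}$.

Let $w_1=\lceil4\ell/h\rceil$, and let $w_t=w=16m$ for $t\ge2$. Round $t$ will use $j_t$ blocks of order $k_t$, where $k_t=\ell w_t$ and $j_t=k_{t+1}\cdots k_m$, with $j_m=1$. There is room for the blocks of round 1, since

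$$k_1\cdots k_m\le(5\ell^2/h)(16m\ell)^{m-1}\le r.$$

Define

$$\omega_t=\nu\Big(1+\frac1{8m}\Big)^{m+1-t},\qquad \phi=2^{\ell/(2m)},\qquad \epsilon_t=t\,\phi^{t-1}\,4^{1-\ell+h}\omega_1^2.$$

Then $\omega_1^2\le e^{1/4}\nu^2\le1.32\,r/p$, and

$$\phi\epsilon_{t-1}+\epsilon_1\le\epsilon_t\quad(t\ge2),\qquad \epsilon_m\le6m\,2^{-\ell}\nu^2\le2^{-\ell/2}\nu^2. \tag{6.8}$$

**Construction.** Write $G_t=\sum_{t'\le t}A_{t'}^TA_{t'}$. For $t<m$ we maintain the following property: $G_t$ has $j_t$ orthonormal eigenvectors, divided into $j_{t+1}$ groups of size $k_{t+1}$, and the eigenvalues in each group are

$$\epsilon_t\,2^{8(c-1)/w^2},\qquad c=1,\dots,k_{t+1}. \tag{6.9}$$

By (6.8), these values lie in $[\epsilon_t,\phi\epsilon_t]\subseteq[\epsilon_t,\nu^2]$.

Let $A_1\in\mathbb R^{r\times r}$ be block diagonal. It has $j_1$ blocks of the form $L_{w_1}(\gamma)\Omega$, where

$$\Omega=\omega_1\operatorname{diag}\big(2^{4(k_1-c)/w_1^2}\big)_{c=1}^{k_1},\qquad \omega_1I\preceq\Omega\preceq2^h\omega_1I.$$

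Its remaining blocks are the scalars $\omega_1$.

For $t\ge2$, use as coordinates an orthonormal eigenbasis of $G_{t-1}$ that contains the designated groups. Let $A_t$ equal $\omega_tL_w(\gamma)$ on each of the $j_t$ groups, and $\omega_t$ on each remaining coordinate.

We choose $\gamma$ separately for each block. In the coordinates of round $t$, the matrix $G_t$ is block diagonal. Consider the smallest eigenvalue of one of its $j_t$ nontrivial blocks as a function of $\gamma$. At $\gamma=0$ it is at least $\omega_t^2>\nu^2$. At $\gamma=\gamma_{w_t}$, Lemma 6.4(c) shows that it is at most $\epsilon_1$ if $t=1$, and at most $\phi\epsilon_{t-1}+\epsilon_1\le\epsilon_t$ if $t\ge2$. By continuity, it takes every value in $[\epsilon_t,\nu^2]$.

Eigenvectors from different blocks are orthogonal. We can therefore arrange (6.9) when $t<m$, and an eigenvalue equal to $\epsilon_m$ when $t=m$.

**Orthonormality and coherence.** By Lemma 6.4(a) and $\mu\le p/r$,

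$$\|G_m\|_2\le9\omega_1^2(4^h+m)\le12\,\frac rp\,(\mu^{1/4}+m)\le12\,(100^{-3/4}+100^{-1})<1,$$

so padding is possible. For $t\ge2$, the rows of $A_t$ have norm at most $\omega_t\sqrt{1+1/(4m)}<\omega_{t-1}$. Thus every row placed after $A_t$ has norm less than $\omega_t$. By Lemma 6.4(b), the rows of $A_1$ have norm at most $2^h\omega_1$. It follows that $\mu(U)\le1.32\,\mu^{1/4}\le\mu$.

**The selected rows.** Suppose rounds $1,\dots,t-1$ selected $A_1,\dots,A_{t-1}$. In the coordinates of round $t$, the weight matrix $W=W_t$ is diagonal and nonincreasing along each block. Every nontrivial block of $A_tW$ has the form required in Lemma 6.4(b). The decay comes from $\Omega$ when $t=1$, and from (6.9) when $t\ge2$.

Suppose the rows selected so far in round $t$ form an initial segment of each block. Their span is then a coordinate subspace. By Lemma 6.4(b), the first remaining row of a block has strictly the largest residual in that block.

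Among the remaining coordinates choose one, say $a$, that has the largest weight and comes first in its block. Row $a$ of $A_tW$ has residual at least $\omega_tW_{aa}$. Every row placed after $A_t$ has weighted residual less than $\omega_tW_{aa}$. So the next selected row is the first remaining row of some block.

By induction, round $t$ selects exactly $A_t$. Finally, (6.8) gives $\kappa_m(U)\ge\epsilon_m^{-1/2}\ge2^{\ell/4}$. ∎

### 6.4 Proof of Theorem 3.2

An arbitrary weight matrix need not preserve the poorly captured subspace. We deal with this by building, in each round, a basis adapted to both the subspace and the weights.

**Parameters.** Put

$$h=\frac{\log_2p}{8m},\qquad \ell=\Big\lfloor\tfrac13\sqrt h\;r^{1/(2m)}\Big\rfloor.$$

If $\ell<\log_2p$, then (1.3) proves the claim. Assume $\ell\ge\log_2p$. This forces $h\ge1$, because $r^{1/(2m)}\le p^{1/(4m)}=4^h$. Let

$$w=\lceil8\ell/h\rceil,\qquad k=\ell w\le9\ell^2/h\le r^{1/m},\qquad \omega_t=\tfrac12\,4^{-ht}.$$

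We construct matrices $A_t$ and subspaces $B_0\supset B_1\supset\dots\supset B_m$ of $\mathbb R^r$, with $\dim B_t=k^{m-t}$, such that:

1. The rows of $A_t$ have norm at most $2^h\omega_t$, and $\|A_t\|_2\le3\cdot2^h\omega_t$.
2. For $z\in B_t$ we have $\|A_tz\|_2\le2^{1-\ell+h}\omega_t\|z\|_2$.
3. Round $t$ selects exactly the rows of $A_t$, in order, provided all other unselected rows have norm less than $\omega_t/\sqrt2$.

These properties imply the theorem. By property 1, $\sum_t\|A_t\|_2^2<1$, so padding is possible. The rows of $A_{t'}$ with $t'>t$ have norm at most $\omega_t/2$. Since $p\ge100r^2$, the padding rows have norm at most $\nu\le p^{-1/4}/3<\omega_m/\sqrt2$. Thus property 3 applies in every round. For a unit vector $z\in B_m$, property 2 gives $z^TG_mz\le4^{-\ell}\sum_t4^{-t}$. Hence $\kappa_m(U)\ge2^\ell$, which proves (3.2).

**An adapted basis.** Choose $B_0$ arbitrarily. Suppose $A_1,\dots,A_{t-1}$ and $B=B_{t-1}$ are known. These rows determine $W=W_t$. We construct an orthonormal basis $e_1,\dots,e_r$ whose vectors all lie in $B\cup B^\perp$. Given $e_1,\dots,e_{a-1}$, define the seminorm

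$$\rho_a(y)=\operatorname{dist}\big(W^Ty,\ \operatorname{span}(W^Te_1,\dots,W^Te_{a-1})\big).$$

Let $e_a$ maximize $\rho_a$ over the unit vectors in $B\cup B^\perp$ that are orthogonal to $e_1,\dots,e_{a-1}$.

Projecting away $e_1,\dots,e_{a-1}$ preserves $B$, $B^\perp$ and $\rho_a$. It follows that

$$\rho_a(y)\le\rho_a(e_a)\|y\|_2\quad(y\in B\cup B^\perp),\qquad \rho_a(y)\le\sqrt2\,\rho_a(e_a)\|y\|_2\quad(y\in\mathbb R^r). \tag{6.10}$$

**The rows of round $t$.** Let $j=k^{m-t}$. Exactly $jk$ of the basis vectors lie in $B$. Let $\pi(c)$ count those among $e_1,\dots,e_c$. Divide the indices $c$ with $e_c\in B$ into $j$ *chains* of length $k$, according to $\pi(c)$ modulo $j$. Define

$$\Omega_c=\omega_t\,2^{\,h-\frac h2\left(\frac cr+\frac{\pi(c)}{jk}\right)},\qquad c=1,\dots,r.$$

This sequence is strictly decreasing and lies in $[\omega_t,2^h\omega_t]$. The ratio of consecutive values along a chain is at most $2^{-h/(2k)}\le2^{-4/w^2}$.

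In the basis $e_1,\dots,e_r$, put $A=\widehat L\operatorname{diag}(\Omega_c)$, where $\widehat L$ equals $L_w(\gamma_w)$ on each chain and the identity on the other indices. The matrix $A$ is lower triangular, and each of its rows is supported on one chain or on a single index. Lemma 6.4(b) and the strict decrease of $\Omega_c$ give

$$\sum_{c\ge a}A_{bc}^2<\Omega_a^2\qquad(b>a). \tag{6.11}$$

Suppose round $t$ has selected the first $a-1$ rows of $A$. They span the same space as $e_1,\dots,e_{a-1}$, so the weighted residual of any row $y$ is $\rho_a(y)$. If $\rho_a(e_a)=0$, all residuals vanish by (6.10), and the round stops.

Otherwise, row $a$ has residual $\Omega_a\rho_a(e_a)>0$. A row $b>a$ has the same residual as $\sum_{c\ge a}A_{bc}e_c$. This vector lies in $B\cup B^\perp$, so its residual is strictly smaller by (6.10) and (6.11). By the second part of (6.10), every row of norm less than $\omega_t/\sqrt2$ also has a strictly smaller residual. Hence row $a$ is selected.

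Let $A_t$ consist of the rows of $A$ selected before the round stops, and discard the others. Property 3 holds by construction. Property 1 follows from (6.11) and Lemma 6.4(a).

By Lemma 6.4(c), each chain supports a unit vector $z$ with $\|Az\|_2\le2^{1-\ell+h}\omega_t$. These $j$ vectors have disjoint supports, and so do their images under $A$. Their span $B_t\subset B$ therefore satisfies property 2. ∎

### 6.5 Proof of Proposition 4.2

Let $G=U(\mathcal I,:)^TU(\mathcal I,:)$. For the lower bound we use Le Cam's two-point method. Let $z$ be a unit eigenvector of $G$ with eigenvalue $\kappa^{-2}$, and let $v\perp z$ be a unit vector. For $\varphi\in[0,\pi/2]$, consider two models with

$$u_1^\pm=U\big(\cos(\varphi/2)\,v\pm\sin(\varphi/2)\,z\big).$$

Choose $u_2^\pm$ in the same plane, and let the remaining signals be common to both models. The covariances $K_\pm$ differ by $D=\delta\sin\varphi\;U(vz^T+zv^T)U^T$. Since $v^TGz=0$,

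$$\|D\|_F^2=2\delta^2\sin^2\varphi,\qquad \|D(\mathcal I,\mathcal I)\|_F^2\le2\delta^2\kappa^{-2}\sin^2\varphi.$$

For one complete vector, the two Kullback–Leibler divergences between the models sum to $\frac12\operatorname{tr}(K_+^{-1}DK_-^{-1}D)\le\|D\|_F^2/(2\sigma^4)$. The same bound holds for a subsampled vector with $D(\mathcal I,\mathcal I)$ in place of $D$. The divergence between the laws of all observations is therefore at most $\delta^2\sin^2\varphi\,(n+N/\kappa^2)/\sigma^4$. Choose

$$\sin^2\varphi=\min\Big\{1,\ \frac{\sigma^4}{2\delta^2(n+N/\kappa^2)}\Big\}.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Every unit vector $\tilde u$ satisfies

$$\sin^2\theta(u_1^+,\tilde u)+\sin^2\theta(u_1^-,\tilde u)\ge1-\cos\varphi\ge\tfrac12\sin^2\varphi.$$

So the two risks sum to at least $\frac14\sin^2\varphi$, and the lower bound follows.

For the upper bound, multiply each subsampled vector by $U(\mathcal I,:)^\dagger$. The results are centered Gaussian vectors with covariance $\Gamma+\sigma^2G^{-1}$, where $\Gamma=Q\operatorname{diag}(\beta)Q^T$. Let $\widehat\Gamma$ be their sample second-moment matrix minus $\sigma^2G^{-1}$. The Gaussian fourth-moment formula gives

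$$\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\le\frac2N\big(\operatorname{tr}(\Gamma+\sigma^2G^{-1})\big)^2\le\frac{2r^2(\beta_1+\sigma^2\kappa^2)^2}N.$$

By the Davis–Kahan variant in [18, Cor. 1], the leading eigenvectors of symmetric matrices $\Gamma$ and $\widehat\Gamma$ satisfy $\sin\theta\le2\|\widehat\Gamma-\Gamma\|_2/\delta$, where $\delta$ is the gap between the two largest eigenvalues of $\Gamma$. Taking $\tilde u$ to be $U$ times a leading eigenvector of $\widehat\Gamma$ proves the upper bound. ∎
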